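# Minimax Regret for Sequential Ensemble Forecasting with Prior Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who combines $N$ forecasts over $T$ periods often has prior weights that estimate the best combination. When their mean squared error at period $t$ is at most $C_1/t$, online Regularized Ensemble Forecasting (REF) is known to have expected cumulative regret $O(\sqrt T)$. General online regression methods, which ignore the prior weights, have regret $O(N\log T)$. In this paper, we determine the optimal regret. Under the data assumptions used to analyze online REF, it is of order $N+\min\{C_1,N\}\log(1+T/N^2)$ for all $T\ge N^2$, with universal constants. If the experts may be dependent, the coefficient of the logarithm becomes $\min\{NC_1,\sqrt{NC_1},N\}$. Both rates follow from one formula in the eigenvalues of the error moment matrix, and one policy attains them without knowing $T$, $C_1$, or that matrix. For independent experts with $C_1\le N$, two projections per period suffice to attain the optimal order of the coefficient.

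## 1 Introduction

Weighted averages of expert forecasts have been studied since Bates & Granger (1969). When the weights are chosen sequentially, the usual criterion is regret against the best fixed convex combination in hindsight. For squared loss and bounded data, regret $O(N\log T)$ is attainable on every sequence (Vovk 2001, Azoury & Warmuth 2001, Hazan et al. 2007). Gerchinovitz & Yu (2014) refine this to order $N+N\log(1+T/N^2)$ for $T\gtrsim N^2$. Sparsity bounds replace the coefficient $N$ by the number of experts that the best combination uses (Gerchinovitz 2013), which gives no gain when it uses them all.

Building on the offline method of Su et al. (2026), Anonymous (2026) recently proposed online REF, which shrinks the weights toward prior weights computed from history. Their Theorem 1 gives expected average regret $O(T^{-1/2})$ for fixed $N$. It assumes conditionally independent experts, bounded errors with fixed conditional second moments, and prior weights with mean squared error at most $C_1/t$. Since this rate is slower than the distribution-free rate, it leaves open whether accurate prior weights can reduce regret at all.

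We show that they can, and we determine by how much. Table 1 compares the bounds.

**Table 1:** Expected cumulative regret for $T\ge N^2$ and errors bounded by one, with $L_T=\log(1+T/N^2)$. The last two rows have matching lower bounds.

| Result | Order of regret |
|---|---|
| Online REF, independent experts, fixed $N$ and $C_1$ | $\sqrt T$ |
| Distribution-free methods | $N+NL_T$ |
| This paper, independent experts | $N+\min\{C_1,N\}L_T$ |
| This paper, arbitrary dependence among experts | $N+\min\{NC_1,\sqrt{NC_1},N\}L_T$ |

We make three contributions. First, we construct a corrected REF policy and bound its regret without assuming independence or restricting the REF tuning parameters. For constant $C_1$, the coefficient of $\log T$ falls from order $N$ to order $1$ for independent experts, and to order $\sqrt N$ in general. Second, we prove matching lower bounds, and we show that no tuning of the original policy beats $\sqrt T$ in the worst case. Third, we give efficient variants, together with an example in which prior weights learned from the same data yield regret $O(N+N^{-1}\log T)$.

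## 2 Corrected REF

### 2.1 Problem formulation

At period $t$, the decision maker has prior weights $s_t$ and sees forecasts $\widehat y_t\in\mathbb R^N$, $N\ge2$. She chooses $\hat w_t$ in the simplex $\Delta_N$ and then observes $y_t$. All forecast errors are bounded by a known $H$. Put $e_t=(\widehat y_t-y_t\mathbf 1)/H$. The loss and the expected cumulative regret are

$$\ell_t(w)=(y_t-w^\top\widehat y_t)^2=H^2(w^\top e_t)^2,\qquad R_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(\hat w_t)-\min_{u\in\Delta_N}\sum_{t=1}^T\ell_t(u)\Big].$$

Let $\Pi$ be Euclidean projection onto $\Delta_N$, and let $\tilde s_t=\Pi s_t$. We write $\|x\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. Ties are broken by a fixed measurable rule. The letter $c$ denotes a positive universal constant that may change between occurrences, and $\asymp$ means equality up to such constants.

With $\bar y_t$ the mean of the current forecasts, online REF chooses

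$$w_t^{\rm REF}\in\arg\min_{w\in\Delta_N}\Big\{f\Big(\sum_iw_i^2(\widehat y_{t,i}-\bar y_t)^2\Big)+\lambda\|w-s_t\|^2+\kappa\|w-w_{t-1}^{\rm REF}\|^2\Big\},\tag{1}$$

where $f(x)$ is $x$, $\log x$, or $\log(\sigma_t^2+x)$, and $w_0^{\rm REF}=\mathbf 1/N$.

### 2.2 Weight correction at each period $t$

Prior weights close to the optimum can be costly for two reasons. Weight on an expert who should be excluded is charged linearly rather than quadratically. Error is also amplified in directions where the experts disagree strongly. We treat the first problem by restricting to a face of the simplex, and the second by refitting a few directions.

For nonempty $S\subseteq\{1,\dots,N\}$, let $\Delta_S$ be the weights supported on $S$. Let $\mathcal L_S$ be the vectors supported on $S$ that sum to zero. For $t>N^2$, put

$$n=\Big\lfloor\frac{t-1}2\Big\rfloor,\qquad\varepsilon=\frac{700N}{\sqrt t},\qquad A=\frac1n\sum_{r=1}^ne_re_r^\top,\qquad B=\frac1n\sum_{r=n+1}^{2n}e_re_r^\top.$$

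For $0\le k\le N-1$, let $V$ be the span of the top $\min\{k,|S|-1\}$ eigenvectors of the quadratic form $A$ restricted to $\mathcal L_S$. Let $a$ be the Euclidean projection of $\tilde s_t$ onto $\Delta_S$. Define

$$z=\arg\min_{z'\in a+V}\big\{\|z'\|_B^2+\varepsilon\|z'-a\|^2\big\},\qquad w_t(S,k)=\arg\min_{w\in\Delta_S}\|w-z\|_{A+\varepsilon I}.\tag{2}$$

We also use the least squares weights $w_t^{\rm LS}\in\arg\min_{w\in\Delta_N}\sum_{r<t}\ell_r(w)$.

### 2.3 Online update via exponential weights

A *candidate* plays a fixed point of the grid $\{u\in\Delta_N:Nu\in\mathbb Z^N\}$ for $t\le N^2$. Afterwards, it either always plays $w_t^{\rm LS}$ or always plays $w_t(S,k)$ for one fixed pair $(S,k)$. There are at most $4^N(1+N2^N)\le16^N$ candidates.

We add (1) as one more candidate, with initial mass $1/2$, and split the remaining mass equally among the others. If candidate $\alpha$ has initial mass $\pi_\alpha$ and plays $w_t^\alpha$, corrected REF plays

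$$\hat w_t=\sum_\alpha\pi_{t,\alpha}w_t^\alpha,\qquad\pi_{t,\alpha}\propto\pi_\alpha\exp\Big\{-\frac1{2H^2}\sum_{r<t}\ell_r(w_r^\alpha)\Big\}.\tag{3}$$

## 3 Implementation Details

The family in Section 2.3 has exponential size. We give two smaller families, each combined with (1) through (3) in the same way. The stated costs exclude computing $s_t$ and solving (1).

### 3.1 Two projections

The *two-projection policy* has a single candidate besides (1). It plays $\tilde s_1$ first, and for $t\ge2$ it plays

$$w_t=\Pi(\tilde s_t+z_t-\Pi z_t),\qquad z_t=\tilde s_t-\frac1{4(t-1)}\sum_{r<t}(\tilde s_r^\top e_r)e_r.\tag{4}$$

Here $z_t$ is a gradient step from the prior weights. Playing $\Pi z_t$ would add sampling noise in every free direction. Rule (4) keeps only the part of the step that the constraints block, namely $z_t-\Pi z_t$. It uses $O(N\log N)$ operations per period and $O(N)$ memory.

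### 3.2 Estimating the face

Let $\widehat M_t=(t-1)^{-1}\sum_{r<t}e_re_r^\top$, and define

$$\hat g_t=\widehat M_tw_t^{\rm LS}-\|w_t^{\rm LS}\|^2_{\widehat M_t}\mathbf 1,\qquad S_t=\{i:\hat g_{t,i}\le t^{-1/4}\}.$$

The set $S_t$ is nonempty because $\hat g_t^\top w_t^{\rm LS}=0$. The *estimated-face policy* has one candidate for each $k$, which plays $\tilde s_t$ for $t\le N^2$ and $w_t(S_t,k)$ afterwards. Each period requires one eigendecomposition and $O(N)$ convex quadratic programs.

## 4 Theoretical Properties

Algorithm 1 summarizes the procedure.

> **Algorithm 1** Corrected REF
>
> **Require:** The error bound $H$, and any $f,\lambda,\kappa$ for (1).
>
> For $t=1,2,\dots$:
> 1. Receive $s_t$ and $\widehat y_t$, and compute each candidate's weights.
> 2. Obtain $\hat w_t$ from (3), and forecast $\hat w_t^\top\widehat y_t$.
> 3. Observe $y_t$, and update the candidates' masses.

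Appendix A states the three assumptions. Assumption 1 is conditional independence with a common mean. Assumption 2 says that $\|e_t\|_\infty\le1$ and that $e_t$ has a fixed conditional second-moment matrix $M$. Let $s^\star$ minimize $w^\top Mw$ on $\Delta_N$, and put $D_t=\mathbb E\|\tilde s_t-s^\star\|^2$. Assumption 3 says that $D_t\le C_1/t$.

Let $\mu_1\ge\dots\ge\mu_{N-1}$ be the eigenvalues of the quadratic form $M$ restricted to $\mathbf 1^\perp$, and set $\mu_N=0$. The regret is governed by

$$K(\mu)=\max_{1\le j\le N-1}\min\{j,\;C_1\mu_j\}.$$

**Theorem 1.** *Under Assumption 2, for every $T\ge1$ and $0\le k\le N-1$, corrected REF satisfies*

$$R_T\le cH^2\Big[N+kL_T+\sum_{N^2<t\le T}\Big(\mu_{k+1}+\frac N{\sqrt t}\Big)D_t\Big]\quad\text{and}\quad R_T\le cH^2N(1+L_T).\tag{5}$$

*If Assumption 3 also holds, then*

$$R_T\le cH^2\big[N+C_1+K(\mu)L_T\big].\tag{6}$$

*Moreover, on every sample path its cumulative loss exceeds that of online REF by at most $2H^2\log2$.*

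To state optimality, fix $\Lambda_1\ge\dots\ge\Lambda_{N-1}>0$ with $\Lambda_j\le N/j$. This cap loses nothing, since $\mu_j\le N/j$ always holds. Let $R_T^\star(\Lambda)$ be the infimum over policies of the largest $R_T$ over environments satisfying Assumptions 2–3 and $\mu_j\le\Lambda_j$ for all $j$. An environment specifies the initial history, forecasts, outcomes, and prior weights. A policy may know $N,T,H,C_1,\Lambda$, use all observations available before $y_t$, and output any real forecast.

**Theorem 2.** *Let $N\ge2$ and $C_1>0$.*

*(i) If $\Lambda_{N-1}\ge1$ and $T\ge N^2$, then $R_T^\star(\Lambda)\asymp H^2[N+K(\Lambda)L_T]$.*

*(ii) For every $\Lambda$, the lower and upper limits of $R_T^\star(\Lambda)/\log T$ as $T\to\infty$ are both $\asymp H^2K(\Lambda)$.*

*(iii) For $T\ge N^2$, the minimax regret is, up to universal constants,*

$$\begin{aligned}&H^2\big[N+\min\{C_1,N\}L_T\big]&&\text{under Assumptions 1–3},\\&H^2\big[N+\min\{NC_1,\sqrt{NC_1},N\}L_T\big]&&\text{under Assumptions 2–3}.\end{aligned}$$

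The efficient policies satisfy the following bounds.

**Theorem 3.** *Suppose that Assumption 2 holds.*

*(i) If $\mu_1\le4$, as is the case under Assumption 1, then the two-projection policy satisfies $R_T\le cH^2[N+\sum_{t\le T}D_t]$. Under Assumption 3, this is at most $cH^2[N+C_1\log(eT)]$.*

*(ii) Under Assumption 3, the estimated-face policy satisfies $R_T\le cH^2[K(\mu)\log T+C']$, where $C'$ depends only on $N$, $M$, and $C_1$.*

The two-projection policy is therefore minimax optimal up to constants under Assumptions 1–3 whenever $C_1\le N$ and $T\ge N^3$. Proposition 2 in Appendix F gives prior weights with $C_1=O(1/N)$ that use no initial history. Also, Anonymous (2026, proof of Proposition 1) shows that $D_t\le C_1/T$ for their common-correlation weights with a rolling window of order $T$. In that example, (5) with $k=0$ improves their average regret from $O(T^{-1/2})$ to $O(T^{-1})$.

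**Remark 1.** *Logarithmic growth in $T$ and the order of the second bound in (5) are known. The new results are the coefficient $K$, the additive term of order $N$ with no condition on the position of $s^\star$, and the matching lower bounds. The balance between $j$ and $C_1\mu_j$ is the classical trade-off of truncated series estimation (Donoho et al. 1990). The closest results that we know concern batch linear regression with a nearby source parameter (Lei et al. 2021, Zhang et al. 2022). They involve neither the linear cost at the boundary of the simplex nor a comparator chosen in hindsight. Hints in online linear optimization (Bhaskara et al. 2020) concern the next loss vector rather than the optimal weights.*

**Remark 2.** *Several tools are borrowed. Exponential weighting over supports follows Leung & Barron (2006) and Rigollet & Tsybakov (2011). The grid is Maurey's argument, as used by Gerchinovitz & Yu (2014). Lemma 3 is a martingale counterpart of the $N/n$ bound for least squares convex aggregation (Lecué 2013), in the offset form of Liang et al. (2015). Section 3 draws on active-set identification (Facchinei et al. 1998, Duchi & Ruan 2021). The lower bound combines a Bayesian argument, as in Vovk (2001), with the van Trees inequality (Gill & Levit 1995).*

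## 5 Discussion

We have characterized how much accurate prior weights reduce regret in sequential ensemble forecasting. They replace the dimension by $K(\mu)$ in the logarithmic term, while a cost of order $N$ remains in the worst case because the oracle fits the realized noise. When $C_1\ge N$, they offer no worst-case improvement in order. Our constants are large and have not been optimized, and we make no empirical claims. Whether a polynomial-time policy attains (6) for every spectrum, including its additive term, remains open.

# Appendix

Appendix A gives the assumptions, and Appendix B shows why (1) needs a correction. Appendices C–E prove Theorems 1–3, and Appendix F gives an example. By rescaling, we take $H=1$ throughout.

## A Technical Assumptions

Let $\mathcal F_t$ contain the initial history and the observations through period $t$. The prior weights $s_t$ are $\mathcal F_{t-1}$-measurable and sum to one.

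**Assumption 1.** *Given $\mathcal F_{t-1}$, the coordinates of $\widehat y_t$ are independent, with a common mean and finite variances.*

**Assumption 2.** *Almost surely, $\|e_t\|_\infty\le1$ and $\mathbb E[e_te_t^\top\mid\mathcal F_{t-1}]=M$ for a fixed deterministic matrix $M$.*

**Assumption 3.** *For a fixed $s^\star\in\arg\min_{w\in\Delta_N}w^\top Mw$, we have $D_t\le C_1/t$ for all $t\le T$.*

These correspond to Assumptions 1, 2, and 4 of Anonymous (2026). We need neither their tuning condition nor their additional conditions for logarithmic $f$. The forecasts in our lower bounds have bounded densities, so those bounds also apply under the additional conditions.

For $w\in\Delta_N$, define

$$\mathcal E(w)=\|w\|_M^2-\|s^\star\|_M^2\in[0,1],\qquad g=Ms^\star-\|s^\star\|_M^2\mathbf 1,\qquad S^\star=\{i:g_i=0\}.$$

Optimality of $s^\star$ gives $g\ge0$. Since $g^\top s^\star=0$, we have $s^\star\in\Delta_{S^\star}$. Expanding the square gives

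$$\mathcal E(w)=\|w-s^\star\|_M^2+2g^\top w.\tag{7}$$

Since $\operatorname{tr}M\le N$, we have $\mu_j\le N/j$. Under Assumption 1, every $x\perp\mathbf 1$ satisfies $x^\top Mx=\sum_ix_i^2\operatorname{Var}(\widehat y_{t,i}\mid\mathcal F_{t-1})$. Each variance is at most $\mathbb E[(\widehat y_{t,i}-\widehat y_{t,j})^2\mid\mathcal F_{t-1}]\le4$, where $j\ne i$. Hence $\mu_1\le4$ in that case.

## B Motivation for the Correction

**Proposition 1.** *There is an environment satisfying Assumptions 1–3, with $N=2$ and $C_1=1/2$, in which online REF has $R_T\ge\sqrt T/24$ for each of the three choices of $f$ and all $\lambda>0$, $\kappa\ge0$.*

*Proof.* Let all forecasts be independent and uniform on $[-1/4,1/4]$, and let $y_t=\frac12\operatorname{sign}(\widehat y_{t,1}-\widehat y_{t,2})$. For $w\in\Delta_2$,

$$|y_t-w^\top\widehat y_t|=|y_t-\widehat y_{t,1}|+w_2|\widehat y_{t,1}-\widehat y_{t,2}|.$$

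Thus $s^\star=(1,0)$ and $\ell_t(w)-\ell_t(s^\star)\ge\frac12w_2|\widehat y_{t,1}-\widehat y_{t,2}|$. Take $s_t=(1-a_t,a_t)$ with $a_t=1/(2\sqrt t)$, so that $D_t=1/(2t)$.

The argument of $f$ in (1) is proportional to $w_1^2+w_2^2$, which decreases in $w_2$ on $[0,1/2]$. If $w^{\rm REF}_{t-1,2}\ge a_t$, the whole objective therefore decreases strictly on $[0,a_t]$. By induction, $w_{t,2}^{\rm REF}\ge a_t$ for all $t$. Since $\mathbb E|\widehat y_{t,1}-\widehat y_{t,2}|=1/6$, we obtain $R_T\ge\sum_ta_t/12\ge\sqrt T/24$. ∎

## C Proof of Theorem 1

We first prove four lemmas. We use the following form of Freedman's (1975) inequality. A sum of martingale differences bounded in absolute value by $b$, with total conditional variance at most $v$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2bx/3)\}$.

**Lemma 1.** *For every candidate $\alpha$, $\sum_{t\le T}\ell_t(\hat w_t)\le\sum_{t\le T}\ell_t(w_t^\alpha)+2\log(1/\pi_\alpha)$.*

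*Proof.* The function $x\mapsto\exp(-x^2/2)$ is concave on $[-1,1]$. Hence $\exp\{-\ell_t(\hat w_t)/2\}\ge\sum_\alpha\pi_{t,\alpha}\exp\{-\ell_t(w_t^\alpha)/2\}$. The product of the right sides telescopes to $\sum_\alpha\pi_\alpha\exp\{-\sum_t\ell_t(w_t^\alpha)/2\}$. Keep one term and take logarithms. ∎

**Lemma 2.** *The unit ball of any norm on $\mathbb R^N$ contains a set $\mathcal N$ of at most $17^N$ points with the following property. For every linear or quadratic form, the maximum absolute value on the ball is at most twice that on $\mathcal N$.*

*Proof.* The volume bound gives a $1/8$-net of this size. Let $m$ be the maximum of $|x^\top\Gamma x|$ on the ball, with $\Gamma$ symmetric. Polarization gives $|x^\top\Gamma y|\le2m$ on the ball. If $y$ is a net point nearest to $x$, then $|x^\top\Gamma x-y^\top\Gamma y|=|(x-y)^\top\Gamma(x+y)|\le m/2$. For a linear form with maximum $m$, the corresponding error is at most $m/8$. ∎

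**Lemma 3.** *Under Assumption 2, let*

$$U_n=\max_{u\in\Delta_N}\Big\{\frac n2\mathcal E(u)-\sum_{r\le n}[\ell_r(u)-\ell_r(s^\star)]\Big\}\ge0.$$

*Then $\Pr(U_n>600h)\le4\cdot17^N\exp(-h)$ for every $h>0$. In particular, $\mathbb EU_n\le cN$.*

*Proof.* Put $\Gamma=\sum_{r\le n}(e_re_r^\top-M)$ and $\rho^2=1200h/n$. Consider the norm $\|x\|_*=\max\{\|x\|_1/2,\|x\|_M/\rho\}$. On its unit ball, $|x^\top e_r|\le2$ and $\mathbb E[(x^\top e_r)^2\mid\mathcal F_{r-1}]\le\rho^2$. Thus $x^\top\Gamma x$ and $x^\top\Gamma s^\star$ are martingale sums with increments bounded by $4$ and total conditional variance at most $4n\rho^2=4800h$.

Each exceeds $100h$ in absolute value with probability at most $2\exp(-h)$. By Lemma 2, outside an event of probability at most $4\cdot17^N\exp(-h)$, both are bounded by $200h$ on the whole ball. For $x=u-s^\star$, we have $\|x\|_1\le2$, so homogeneity gives

$$|2x^\top\Gamma s^\star+x^\top\Gamma x|\le600h\max\{1,\|x\|_M^2/\rho^2\}\le600h+\frac n2\mathcal E(u).$$

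The last step uses (7). Finally, $\sum_{r\le n}[\ell_r(u)-\ell_r(s^\star)]=n\mathcal E(u)+2x^\top\Gamma s^\star+x^\top\Gamma x$, so $U_n\le600h$. Integrating the tail bounds the mean. ∎

**Lemma 4.** *Under Assumption 2, for $t>N^2$ and $0\le k\le N-1$,*

$$\mathbb E\,\mathcal E(w_t(S^\star,k))\le\frac{96k}t+486\Big(\mu_{k+1}+\frac{700N}{\sqrt t}\Big)D_t+4\exp(-2\sqrt t).$$

*Proof.* Use the notation of Section 2.2 with $S=S^\star$. Put $Q=M+\varepsilon I$, and note that $n\ge t/4$.

1) *Comparison of norms.* If $\|x\|_Q\le1$, then $(x^\top e_r)^2$ lies in $[0,N/\varepsilon]$ and has conditional variance at most $N/\varepsilon$. Freedman's inequality gives

$$\Pr\big(|x^\top(A-M)x|>1/4\big)\le2\exp\{-n\varepsilon/(35N)\}\le2\exp(-5\sqrt t),$$

and the same holds for $B$. By Lemma 2, the event

$$\mathcal G=\big\{\tfrac12Q\preceq A+\varepsilon I\preceq\tfrac32Q,\quad\tfrac12Q\preceq B+\varepsilon I\preceq\tfrac32Q\big\}$$

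fails with probability at most $4\cdot17^N\exp(-5\sqrt t)\le4\exp(-2\sqrt t)$.

2) *Noise in the refitted directions.* Let $v_1,\dots,v_{k'}$, with $k'\le k$, be an $\mathcal F_n$-measurable $Q$-orthonormal basis of $V$. Put $Z=\{\sum_j(v_j^\top Bs^\star)^2\}^{1/2}$, so that $|d^\top Bs^\star|\le Z\|d\|_Q$ for $d\in V$.

Since $v_j\in\mathcal L_{S^\star}$, we have $v_j^\top Ms^\star=v_j^\top g=0$. For $r>n$, the variables $(v_j^\top e_r)(e_r^\top s^\star)$ are therefore martingale differences. Their conditional second moments are at most $\|v_j\|_M^2\le1$. Hence $\mathbb EZ^2\le k/n\le4k/t$.

3) *Error in the other directions.* Write $s^\star-a=v+b$, where $v\in V$ and $b\in\mathcal L_{S^\star}$ is Euclidean-orthogonal to $V$. Projection onto $\Delta_{S^\star}$ fixes $s^\star$, so $\|v\|$ and $\|b\|$ are at most $\|\tilde s_t-s^\star\|$.

If $V=\mathcal L_{S^\star}$, then $b=0$. Otherwise, on $\mathcal G$, the Courant–Fischer formula and $\mathcal L_{S^\star}\subseteq\mathbf 1^\perp$ bound the $(k+1)$th eigenvalue of $A+\varepsilon I$ on $\mathcal L_{S^\star}$ by $\frac32(\mu_{k+1}+\varepsilon)$. In either case, on $\mathcal G$,

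$$\|b\|_Q^2\le2\|b\|_{A+\varepsilon I}^2\le3(\mu_{k+1}+\varepsilon)\|\tilde s_t-s^\star\|^2.$$

4) *Combination.* Put $d=z-a-v\in V$, so that $z=s^\star+d-b$. The first-order condition $d^\top\{Bz+\varepsilon(z-a)\}=0$ becomes

$$\|d\|^2_{B+\varepsilon I}=-d^\top Bs^\star+d^\top Bb-\varepsilon d^\top v.$$

On $\mathcal G$, Cauchy–Schwarz gives $\|d\|_Q\le2Z+3\|b\|_Q+2\sqrt\varepsilon\|v\|$. Therefore

$$\|z-s^\star\|_Q\le2Z+9\sqrt{\mu_{k+1}+\varepsilon}\,\|\tilde s_t-s^\star\|.$$

The vector $w=w_t(S^\star,k)$ satisfies $g^\top w=0$ and $\|w-s^\star\|_{A+\varepsilon I}\le\|z-s^\star\|_{A+\varepsilon I}$. By (7), on $\mathcal G$,

$$\mathcal E(w)\le3\|z-s^\star\|_Q^2\le24Z^2+486(\mu_{k+1}+\varepsilon)\|\tilde s_t-s^\star\|^2.$$

Take expectations, using $\mathcal E\le1$ outside $\mathcal G$. ∎

*Proof of Theorem 1.* The comparison with online REF is Lemma 1. Every other candidate has $\mathcal F_{t-1}$-measurable weights, so $\mathbb E[\ell_t(w_t^\alpha)-\ell_t(s^\star)]=\mathbb E\,\mathcal E(w_t^\alpha)$. Also, $\sum_t\ell_t(s^\star)-\min_u\sum_t\ell_t(u)\le U_T$. Lemmas 1 and 3 give

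$$R_T\le cN+2\log(1/\pi_\alpha)+\sum_{t\le T}\mathbb E\,\mathcal E(w_t^\alpha),\tag{8}$$

and $\log(1/\pi_\alpha)\le cN$.

Let $u$ be the average of $N$ independent vertices of $\Delta_N$, drawn with probabilities $s^\star$. Then $u$ lies on the grid, and

$$\mathbb E\,\mathcal E(u)=\frac1N\Big(\sum_is_i^\star M_{ii}-\|s^\star\|_M^2\Big)\le\frac1N.$$

Some grid point therefore contributes at most $N$ to (8) during the first $N^2$ periods.

Follow this point by $w_t(S^\star,k)$. Lemma 4 and $\sum_{N^2<t\le T}1/t\le L_T$ give the first bound in (5). Following it instead by $w_t^{\rm LS}$ gives the second, because $\mathcal E(w_t^{\rm LS})\le2U_{t-1}/(t-1)$.

For (6), take $k=\lfloor K(\mu)\rfloor$. If $k<N-1$, then $\min\{k+1,C_1\mu_{k+1}\}\le K(\mu)<k+1$, so $C_1\mu_{k+1}\le K(\mu)$. This also holds for $k=N-1$, since $\mu_N=0$. Substitute $D_t\le C_1/t$ in (5) and use $\sum_{t>N^2}Nt^{-3/2}\le2$. ∎

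## D Proof of Theorem 2

The two lower bounds share one design. Fix $2\le q\le N$ and $0<\delta\le1/4$. Partition the experts into groups $G_1,\dots,G_q$ with sizes between $N/(2q)$ and $2N/q$. At period $t$, all experts in $G_j$ forecast $X_{t,j}$, where these variables are independent and uniform on $[-\delta,\delta]$. Put $p=\lfloor q/2\rfloor$ and

$$\bar X_t=\frac1q\sum_jX_{t,j},\qquad Z_{t,j}=\frac{X_{t,2j-1}-X_{t,2j}}q\quad(j\le p),\qquad\nu=\frac{2\delta^2}{3q^2}.$$

The $Z_{t,j}$ are independent and symmetric. They have variance $\nu$, fourth moment $12\nu^2/5$, and density at most $(6\nu)^{-1/2}$.

For $\beta\in\mathbb R^p$, let $s(\beta)$ give total weights $(1+\beta_j)/q$ and $(1-\beta_j)/q$ to $G_{2j-1}$ and $G_{2j}$, and weight $1/q$ to any unpaired group. Weights are equal within each group. Then $s(\beta)\in\Delta_N$ for $\beta\in[-1,1]^p$, and

$$s(\beta)^\top\widehat y_t=\bar X_t+\beta^\top Z_t,\qquad\|s(\beta)-s(\beta')\|^2\le\frac4{qN}\|\beta-\beta'\|^2.\tag{9}$$

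For $x\perp\mathbf 1$, we have $x^\top Mx=(\delta^2/3)\sum_j(\sum_{i\in G_j}x_i)^2$, whatever the outcomes are. Hence

$$\mu_1\le\frac{2\delta^2N}{3q},\qquad\mu_j=0\quad(j\ge q).\tag{10}$$

When $q=N$, Assumption 1 holds.

**Lemma 5.** *For every $1\le k\le N-1$,*

$$R_T^\star(\Lambda)\ge c\min\{k,C_1\Lambda_k\}\log\Big(1+\frac T{2N+12N^2/\Lambda_k}\Big).$$

*For $k=N-1$, the environments used satisfy Assumption 1.*

*Proof.* Take $q=k+1$ and $\delta^2=\Lambda_kq/(32N)\le1/16$. Then $\nu=\Lambda_k/(48qN)$, and (10) gives $\mu_j\le\Lambda_j$ for all $j$.

Let $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and zero elsewhere. This density is continuously differentiable on $\mathbb R$ and has Fisher information $\pi^2$. For $\beta\in[-1,1]^p$, let

$$y_t=\bar X_t+\beta^\top Z_t+\sigma\zeta_t,\qquad\sigma^2=c_0\min\{1,C_1\Lambda_k/k\}.$$

The $\zeta_t$ are independent of each other and of the forecasts, with density $\varphi$. The universal constant $c_0\le1/4$ is chosen below. Errors are at most $2\delta+\sigma\le1$, so Assumption 2 holds, and we may take $s^\star=s(\beta)$. The initial history consists of $2N$ further periods from this model.

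1) *The prior weights.* Let $\hat\beta_t$ be the least squares coefficient of $y_r-\bar X_r$ on $Z_r$, using the $n=2N+t-1$ past periods. Set $s_t=s(\hat\beta_t)$. Let $\tau_j$ be the distance from column $j$ of the design matrix to the span of the other columns. The inverse Gram matrix has diagonal entries $\tau_j^{-2}$, so

$$\mathbb E\|\hat\beta_t-\beta\|^2\le\sigma^2\sum_j\mathbb E\tau_j^{-2}.$$

Rudelson & Vershynin (2015, Theorem 1.1) prove the following. If a random vector has independent coordinates with densities at most $b$, then its orthogonal projection onto any fixed $d$-dimensional subspace has density at most $(cb)^d$.

Apply this to column $j$, conditionally on the others, with $d=n-p+1\ge t+3$. A $d$-dimensional ball of radius $r\sqrt d$ has volume at most $(cr)^d$. Hence $\Pr(\tau_j\le x\sqrt{\nu d})\le(cx)^d$ for all $x>0$, and integration gives $\mathbb E\tau_j^{-2}\le c/(\nu d)$. By (9) and nonexpansiveness of $\Pi$,

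$$D_t\le\frac{cp\sigma^2}{qN\nu t}\le\frac{ck\sigma^2}{\Lambda_kt}.$$

A sufficiently small $c_0$ gives Assumption 3 for every $\beta$.

2) *The Bayes risk.* Draw the coordinates of $\beta$ independently from $\varphi$, and let $\bar\beta_t$ be the posterior mean given the $n$ past periods. The derivative in $\beta_j$ of the logarithm of the joint density is

$$J_j=\frac{\varphi'}\varphi(\beta_j)-\frac1\sigma\sum_rZ_{r,j}\frac{\varphi'}\varphi(\zeta_r),\qquad\mathbb EJ_j^2=\pi^2\Big(1+\frac{n\nu}{\sigma^2}\Big).$$

Integration by parts gives $\mathbb E[(\bar\beta_{t,j}-\beta_j)J_j]=1$. Thus $\mathbb E(\bar\beta_{t,j}-\beta_j)^2\ge1/\mathbb EJ_j^2$.

The prior weights are functions of past data, and the current forecasts are independent of $\beta$ and the past. The Bayes forecast is therefore $\bar X_t+\bar\beta_t^\top Z_t$. So the expected loss of any policy at period $t$ exceeds that of $s^\star$ by at least

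$$\nu\,\mathbb E\|\bar\beta_t-\beta\|^2\ge\frac{p\sigma^2}{\pi^2(2N+t-1+\sigma^2/\nu)}.$$

Sum over $t$, using $p\ge k/2$ and $\sigma^2/\nu\le12N^2/\Lambda_k$. The oracle's loss is at most that of $s^\star$, and the worst case over $\beta$ is at least the average. ∎

**Lemma 6.** *For $T\ge N^2$, there is an environment satisfying Assumptions 1–2, with $s_t=s^\star$ and $\mu_1\le1$, in which every policy has $R_T\ge N/75$.*

*Proof.* Take $q=N$, $\delta=1/4$, and $y_t=\bar X_t+\zeta_t/2$, where the $\zeta_t$ are independent fair signs. Let $s_t=s^\star=\mathbf 1/N$. By (10), $\mu_1\le1$. Since $\bar X_t$ is the conditional mean of $y_t$, no policy has smaller expected loss than $s^\star$. It remains to bound the oracle's gain over $s^\star$.

Here $T\nu\ge1/24$, so $\eta=1/(8\sqrt{T\nu})<1$. Put $W_j=\sum_t\zeta_tZ_{t,j}$ and $\beta_j=\eta\operatorname{sign}W_j$. Then

$$\sum_t[\ell_t(s^\star)-\ell_t(s(\beta))]=\eta\sum_j|W_j|-\sum_t(\beta^\top\zeta_tZ_t)^2.$$

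By symmetry, the variables $\zeta_tZ_{t,j}$ are independent and identically distributed. Since $\mathbb EW_j^4\le3(T\nu)^2$, Hölder's inequality gives $\mathbb E|W_j|\ge\sqrt{T\nu/3}$. Exchangeability gives $\mathbb E[\operatorname{sign}(W_j)\zeta_tZ_{t,j}]=\mathbb E|W_j|/T$. The last sum therefore has mean

$$\eta^2\big\{pT\nu+p(p-1)(\mathbb E|W_1|)^2/T\big\}\le2\eta^2pT\nu=p/32.$$

The expected gain is at least $p/(8\sqrt3)-p/32\ge p/25\ge N/75$. ∎

*Proof of Theorem 2.* For the upper bound in (i), use (6) when $C_1\le N$. When $C_1>N$, we have $K(\Lambda)=N-1$ and use the second bound in (5). For the lower bound, apply Lemma 5 with $k$ attaining $K(\Lambda)$. Its logarithm is at least $\log(1+T/(13N^2))\ge L_T/13$. The larger of this bound and that of Lemma 6 is at least half their sum.

Part (ii) follows by dividing (6) and Lemma 5 by $\log T$.

For the first rate in (iii), $\mu_1\le4$ gives $K(\mu)\le4C_1$, and the upper bound follows as in (i). The lower bound uses Lemma 6 and Lemma 5 with $\Lambda_j\equiv1$ and $k=N-1$. For the second rate, apply (i) with $\Lambda_j=N/j$, and note that

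$$\max_{1\le j\le N-1}\min\{j,NC_1/j\}\asymp\min\{NC_1,\sqrt{NC_1},N\}.$$

The upper estimate here is immediate. For the lower estimate, take $j=1$ if $NC_1<1$, and $j=\min\{\lfloor\sqrt{NC_1}\rfloor,N-1\}$ otherwise. ∎

## E Proof of Theorem 3

We begin with the weights $w_t$ in (4), assuming $\mu_1\le4$. For $t\ge2$, put $n=t-1$, $\gamma=g/4$, and

$$x_r=\tilde s_r-s^\star,\qquad\bar x=\frac1n\sum_{r\le n}x_r,\qquad\rho_t=\|x_t\|+\|\bar x\|,\qquad\xi=\frac1{4n}\sum_{r\le n}(e_re_r^\top-M)\tilde s_r.$$

Let $z^\circ=s^\star-\gamma-\xi$. Projection onto the simplex has the form $\Pi z^\circ=(z^\circ-u_t\mathbf 1)_+$ for a scalar $u_t$. Define

$$b_t=(\gamma+\xi+u_t\mathbf 1-s^\star)_+,\qquad v_t=(\gamma-2b_t)_+.$$

The vector $b_t$ estimates $\gamma$. The quantity $b_t^\top s^\star$ measures penalties wrongly placed on useful experts, and $v_t$ measures penalties that are too small.

**Lemma 7.** *$\mathcal E(w_t)/4\le4b_t^\top s^\star+\|v_t\|^2+8\rho_t^2$.*

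*Proof.* Let $P$ be orthogonal projection onto $\mathbf 1^\perp$. Up to a multiple of $\mathbf 1$, the difference $z_t-z^\circ$ equals $x_t-PM\bar x/4$. This has norm at most $\rho_t$, because $\bar x\perp\mathbf 1$ and $\mu_1\le4$.

Now $\Pi$ ignores multiples of $\mathbf 1$, the map $I-\Pi$ is nonexpansive, and $\Pi z^\circ-z^\circ=b_t-u_t\mathbf 1$. Hence $w_t=\Pi(\tilde s_t-b_t-d)$ for some $d$ with $\|d\|\le\rho_t$.

Put $x=w_t-s^\star$. The projection inequality $(w_t-\tilde s_t+b_t+d)^\top x\le0$ gives $\|x\|^2+b_t^\top x\le2\rho_t\|x\|$. Therefore

$$\tfrac12\|x\|^2+b_t^\top w_t\le b_t^\top s^\star+2\rho_t^2.$$

We have $\gamma\le2b_t+v_t$ and $v_t^\top s^\star=0$. By (7),

$$\mathcal E(w_t)/4\le\|x\|^2+4b_t^\top w_t+2v_t^\top x\le2\|x\|^2+4b_t^\top w_t+\|v_t\|^2.$$

Combine the two displays. ∎

**Lemma 8.** *$\sum_{t\ge2}\mathbb E\|v_t\|^2\le64N$ and $\sum_{t\ge2}\mathbb E\,b_t^\top s^\star\le68N$.*

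*Proof.* Let $\bar\xi$ be the average of the coordinates of $\xi$ over the support of $s^\star$. By the Azuma–Hoeffding inequality, each of $\pm\xi_i$ and $\bar\xi$ exceeds $x>0$ with probability at most $\exp(-nx^2/2)$.

1) *The first sum.* Restricting the identity $\sum_i(z_i^\circ-u_t)_+=1$ to the support of $s^\star$ shows that $u_t\ge-\bar\xi$. If $v_{t,i}>0$, then $\gamma_i>0$, $s_i^\star=0$, and $\xi_i+u_t<-\gamma_i/2$. Thus $\bar\xi-\xi_i>\gamma_i/2$. Since $v_{t,i}\le\gamma_i$,

$$\sum_t\mathbb Ev_{t,i}^2\le\sum_{n\ge1}2\gamma_i^2\exp(-n\gamma_i^2/32)\le64.$$

2) *The second sum.* Order the experts so that $s_1^\star\ge s_2^\star\ge\cdots$. Fix $j$ with $a=s_j^\star>0$. Then $\gamma_j=0$, and

$$ab_{t,j}\le a(\xi_j-a/2)_++a(u_t-a/2)_+.\tag{11}$$

The expectations of the first term sum to at most $a\int_{a/2}^\infty2x^{-2}dx=4$.

For the second term, rewrite $\sum_i(z_i^\circ-u_t)_+=1$ as $\sum_i\min\{s_i^\star,\gamma_i+\xi_i+u_t\}=0$. If $u_t\ge x\ge a/2$, the $i$th summand is at least $\min\{s_i^\star,x/2\}-(-\xi_i-x/2)_+$. Consequently,

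$$\sum_i(-\xi_i-x/2)_+\ge\sum_i\min\{s_i^\star,x/2\}\ge ja/4.$$

Each term on the left has mean at most $2(nx)^{-1}\exp(-nx^2/8)$. Put $R=2Nx/(ja)\ge1$. Markov's inequality for $nx^2\ge8$, and the trivial bound otherwise, give

$$\Pr(u_t\ge x)\le\min\{1,R\exp(1-nx^2/8)\}.$$

The right side is nonincreasing in $n$. Its sum over $n\ge1$ is therefore at most its integral over $(0,\infty)$, which is $8(2+\log R)/x^2$. The expectations of the second term in (11) thus sum to at most

$$a\int_{a/2}^\infty\frac{8\{2+\log(2Nx/(ja))\}}{x^2}\,dx=48+16\log(N/j).$$

Sum over $j$ and use $\sum_{j\le N}\log(N/j)\le N$. ∎

*Proof of Theorem 3.* Inequality (8) applies to both smaller families.

(i) Hardy's inequality states that the running averages of a nonnegative sequence have at most twice its $\ell_2$ norm. It gives $\sum_{t=2}^T\rho_t^2\le9\sum_{t\le T}\|x_t\|^2$. By Lemmas 7 and 8,

$$\sum_{t\le T}\mathbb E\,\mathcal E(w_t)\le1+1344N+288\sum_{t\le T}D_t.$$

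Now apply (8).

(ii) By Cauchy–Schwarz and (7), each coordinate of $M(w-s^\star)$ is at most $\sqrt{\mathcal E(w)}$ in absolute value. Since also $\mathcal E\le\sqrt{\mathcal E}$,

$$\|\hat g_t-g\|_\infty\le2\max_{i,j}|(\widehat M_t-M)_{ij}|+2\sqrt{\mathcal E(w_t^{\rm LS})}.$$

By Azuma–Hoeffding and Lemma 3, this exceeds $t^{-1/4}$ with probability at most $(2N^2+4\cdot17^N)\exp(-c\sqrt t)$. Outside that event, $S_t=S^\star$ once every positive $g_i$ exceeds $2t^{-1/4}$. Hence $\sum_t\Pr(S_t\ne S^\star)$ is bounded in terms of $N$ and $M$. Finally,

$$\mathbb E\,\mathcal E(w_t(S_t,k))\le\mathbb E\,\mathcal E(w_t(S^\star,k))+\Pr(S_t\ne S^\star).$$

The first $N^2$ periods contribute at most $N^2$ to (8). Apply Lemma 4 with $k=\lfloor K(\mu)\rfloor$, as in the proof of (6). ∎

## F An Example: Inverse-Variance Prior Weights

Suppose that the outcome and the forecasts are conditionally uncorrelated, with a common conditional mean and constant conditional variances. Then

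$$M=\sigma^2\mathbf 1\mathbf 1^\top+\operatorname{diag}(d_1,\dots,d_N).\tag{12}$$

This extends the error structure of Su et al. (2026, Remark 1) to unequal variances. All $N$ variances are unknown, and every optimal weight $s_i^\star\propto1/d_i$ is positive.

**Proposition 2.** *Suppose that Assumption 2 and (12) hold, with $d_i\ge d_0$ for a known $d_0>0$. Let $\hat d_{t,i}$ be the average of $e_{r,i}(e_{r,i}-e_{r,i+1})$ over $r<t$, clipped to $[d_0,1]$. Expert indices are cyclic, and $\hat d_{1,i}=1$. Then the prior weights $s_{t,i}\propto1/\hat d_{t,i}$ satisfy Assumption 3 with $C_1=32/(d_0^6N)$, and the two-projection policy has*

$$R_T\le c\Big[N+\frac{\log(eT)}{d_0^6N}\Big].$$

*Proof.* Each averaged term has conditional mean $d_i\in[d_0,1]$ and absolute value at most $2$. Thus $\mathbb E(\hat d_{t,i}-d_i)^2\le8/t$. Put $p_i=1/d_i$ and $\hat p_i=1/\hat d_{t,i}$, so that $\mathbb E\|\hat p-p\|^2\le8N/(d_0^4t)$. We have

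$$s_t-s^\star=\frac{(\hat p-p)-s^\star\mathbf 1^\top(\hat p-p)}{\mathbf 1^\top\hat p}.$$

Since $\mathbf 1^\top\hat p\ge N$ and $\sqrt N\|s^\star\|\le1/d_0$, it follows that $\|s_t-s^\star\|\le2\|\hat p-p\|/(Nd_0)$. This gives the stated $C_1$. Finally, $\mu_1\le\max_id_i\le1$, so Theorem 3(i) applies. ∎
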